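# WHEN ENTROPIES FORCE CONDENSATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

How could we tell that some observations can be organized by concepts, before we have found the concepts? Eisenstat [4] models concepts as latent variables, and calls a system of them a *perfect condensation* when it accounts for every set of observations at a cost equal to their joint entropy. He characterizes perfect condensations by properties of the latent variables, and shows that any two of them correspond. These theorems apply once the latent variables are in hand. We ask how far the characterization can be improved to one that mentions only the joint entropies of the observations.

We answer this completely for $n$ observations, each taking finitely many values. The entropies dictate which sets of observations would have to share a concept, and two configurations among these sets cause trouble. If either occurs, we construct observations with exactly the prescribed entropies and no perfect condensation. If neither occurs, then all observations with those entropies have a perfect condensation (Theorem 4.5). In that case, an error $\varepsilon$ in the entropies costs at most $K^n\varepsilon$ in the score, for an absolute constant $K$, whatever the sizes of the alphabets. A further construction shows that exponential dependence on $n$ is unavoidable (Theorem 5.1).

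The smallest cases are known. Gács and Körner [7] showed that the mutual information of two variables need not be carried by any common variable; see Matveev and Romashchenko [11] for recent work on pairs. James and Crutchfield [8] exhibited two triples with the same entropies, only one of which is made of pairwise shared bits. These are the smallest instances of our two obstructions. On the positive side, the double Markov lemma and its approximate forms [10, 13] extract one common variable from a suitable triple, and the natural latents of Wentworth and Lorell [14] also concern a single shared concept. Our concern is with many overlapping concepts at once. For these, the longer version [5] of Eisenstat's paper compares approximate condensations that are already given. We know of no earlier determination of when entropies force them to exist.

## 2. Set-up

Throughout, $I$ is a set of size $n\ge1$, and $\mathcal P^+I$ is the family of its nonempty subsets. Logarithms have base two, except in Section 6. We begin by recalling the finite case of the definitions in [4].

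**Definition 2.1.** A *random variable model* $\mathcal M$, or just a *model*, is a family $(X_i)_{i\in I}$ of random variables with finitely many values. A *latent variable model* $\mathcal L$ for $\mathcal M$ is a family $(Y_B)_{B\in\mathcal P^+I}$ of variables of finite entropy, on an extension of the probability space, such that each $X_i$ is almost everywhere a function of $Y_{\ni i}=(Y_B:B\ni i)$. We use $X_A$, $Y_{\mathcal G}$, $Y_{\supseteq B}$ and $Y_{\supsetneq B}$ for tuples in the same way. The *simple* and *conditioned scores* are

$$\sigma_{\mathcal L}(A)=\sum_{B\cap A\ne\emptyset}H(Y_B),\qquad \chi_{\mathcal L}(A)=\sum_{B\cap A\ne\emptyset}H(Y_B\mid Y_{\supsetneq B}).\tag{2.1}$$

Write $h_{\mathcal M}(A)=H(X_A)$. We always have $\sigma_{\mathcal L}\ge\chi_{\mathcal L}\ge h_{\mathcal M}$ [4, Proposition 3.2]. We call $\mathcal L$ a *perfect* condensation if $\chi_{\mathcal L}=h_{\mathcal M}$, and a *simply-perfect* one if $\sigma_{\mathcal L}=h_{\mathcal M}$. We will also want to measure failures of perfection.

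**Definition 2.2.** Let $\|\cdot\|$ be the maximum norm on functions of $A\subseteq I$. The *excess* of $\mathcal L$ is $\|\chi_{\mathcal L}-h_{\mathcal M}\|$. We write $\Delta(\mathcal M)$ for the infimum of the excesses of all latent variable models for $\mathcal M$.

**Definition 2.3.** A *weight system* is a family $w=(w_B)_{B\in\mathcal P^+I}$ of nonnegative numbers. Its *support* is $\{B:w_B>0\}$. We put

$$w(\mathcal G)=\sum_{B\in\mathcal G}w_B,\qquad h_w(A)=\sum_{B\cap A\ne\emptyset}w_B.\tag{2.2}$$

By (2.1), a model can have a perfect condensation only if $h_{\mathcal M}=h_w$ for some weight system. The weights are then the atoms of the information diagram [15]. They are determined by the entropies, since inclusion–exclusion gives, for nonempty $S$,

$$\sum_{B\supseteq S}w_B=\sum_{\emptyset\ne A\subseteq S}(-1)^{|A|+1}h_w(A).\tag{2.3}$$

**Example 2.4.** Take independent variables $Y_B$, with finitely many values and entropies $w_B$, and put $X_i=Y_{\ni i}$. This is Example 3.4 of [4], and we call it the *independent model* of $w$. It has entropy function $h_w$ and a simply-perfect condensation.

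Entropy functions add when we combine independent models index by index. So, given a model with entropy function $h_v$, where $v\le w$, we can *pad* it with the independent model of $w-v$ to obtain the entropy function $h_w$.

Thus some model with entropy function $h_w$ always condenses perfectly. Whether they all do will depend on the following configurations.

**Definition 2.5.** Let $\mathcal F$ be the support of a weight system $w$.

1. A *cover* is a triple $B,C,D\in\mathcal F$ with $B\subseteq C\cup D$, $B\not\subseteq C$ and $B\not\subseteq D$.
2. A *hollow clique* on a set $S\subseteq I$, where $|S|\ge2$, is a family $\mathcal G\subseteq\mathcal F$ of proper subsets of $S$ such that any two elements of $S$ lie in a common member of $\mathcal G$. The set $S$ may or may not belong to $\mathcal F$.

We call these *obstructions*. The *weight* of an obstruction is the least weight of one of its members. If there are none, $\mathcal F$ is *unobstructed*.

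For antichains, the absence of covers is the cover-free condition studied by Erdős, Frankl and Füredi [6].

**Example 2.6.** The family $\{\{1\},\{2\},\{1,2\}\}$ has a cover, while $\{\{1\},\{2\},\{3\},\{1,2,3\}\}$ is unobstructed.

For a larger example, suppose that we have $m$ concepts, and one observation for every choice of $k$ of them, where $1\le k<m$. That is, $I$ consists of the $k$-subsets of $\{1,\dots,m\}$, and $\mathcal F$ of the sets $B_a=\{i\in I:a\in i\}$. If $k>m/2$, any two observations share a concept, so $\mathcal F$ is a hollow clique on $I$. If $k\le m/2$, any two concepts occur in a pair of disjoint observations, which rules out hollow cliques. Covers occur only when $m\ge3$ and $k=m-1$. So $\mathcal F$ is unobstructed exactly when each observation sees at most half of the concepts.

We will use the following consequences of the chain rule freely. The third is a special case of the second.

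$$H(Z\mid W)\le H(Z\mid P)+H(P\mid W),\tag{2.4}$$

$$I(P';Q'\mid W)\le I(P;Q\mid W)+H(P'\mid P)+H(Q'\mid Q),\tag{2.5}$$

$$H(Z\mid W)\le I(P;Q\mid W)+H(Z\mid P)+H(Z\mid Q),\tag{2.6}$$

$$I(P;Q\mid W')\le I(P;Q\mid W)+H(W\mid W')+H(W'\mid W).\tag{2.7}$$

Finally, we need a quantity taken from the tension region of Prabhakaran and Prabhakaran [12].

**Definition 2.7.** For variables $P,Q$ with finitely many values, the *tension* is

$$\tau(P,Q)=\inf_U\big[I(P;Q\mid U)+I(U;P\mid Q)+I(U;Q\mid P)\big],\tag{2.8}$$

where $U$ ranges over discrete variables on extensions of the probability space.

Tension is additive: if $(P,Q)$ is independent of $(P',Q')$, then $\tau((P,P'),(Q,Q'))=\tau(P,Q)+\tau(P',Q')$. See [12] or [3, Theorem 1]. Also, if $\mu_u$ is the law of $(P,Q)$ given $U=u$, then expanding the bracket in (2.8) gives

$$H(P\mid Q)+H(Q\mid P)+\mathbb E\,\Phi(\mu_U),\qquad \Phi(\mu)=2H(\mu_P)+2H(\mu_Q)-3H(\mu),\tag{2.9}$$

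where $\mu_P$ and $\mu_Q$ are the marginals of $\mu$.

**Proposition 2.8.** *There is an absolute constant $K_0$ such that, for any $P,Q$ with finitely many values, some function $W$ of $(P,Q)$ satisfies*

$$H(W\mid P)+H(W\mid Q)+I(P;Q\mid W)\le K_0\,\tau(P,Q).\tag{2.10}$$

The case $\tau=0$ is the classical double Markov lemma, and it is all that our statements about exactly perfect condensation need. The general case is the question, posed by Wentworth and Lorell, of making an approximate natural latent deterministic. We claim no novelty for it, and we recall an informally circulated argument with the same outline as ours. Having no published proof to cite, we give one in Section 6.

## 3. Obstructions

Our first task is to turn each obstruction into a model whose entropies promise concepts that it does not have. To show that no latent variable model does well, we need some consequences of a small excess.

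**Lemma 3.1.** *Let $\mathcal L$ have excess $\gamma$, and put $v_B=H(Y_B\mid Y_{\supsetneq B})$.*

1. *If $\mathcal G,\mathcal H\subseteq\mathcal P^+I$ are upward closed, then $H(Y_{\mathcal G})\le v(\mathcal G)$ and $I(Y_{\mathcal G};Y_{\mathcal H}\mid Y_{\mathcal G\cap\mathcal H})\le\gamma$.*
2. *For all $i,j\in I$, we have $\tau(X_i,X_j)\le3\gamma$.*

*Proof.* For upward closed families $\mathcal G'\subseteq\mathcal G$, the chain rule, applied to larger sets first, gives $H(Y_{\mathcal G}\mid Y_{\mathcal G'})\le v(\mathcal G\setminus\mathcal G')$. Hence $d(\mathcal G)=v(\mathcal G)-H(Y_{\mathcal G})$ is nonnegative and increasing on such families. Its largest value is at most $\chi_{\mathcal L}(I)-H(X_I)\le\gamma$. The conditional mutual information in (1) equals

$$d(\mathcal G\cup\mathcal H)+d(\mathcal G\cap\mathcal H)-d(\mathcal G)-d(\mathcal H),$$

so it is at most $\gamma$.

For (2), take $U=Y_{\supseteq\{i,j\}}$ in (2.8). Part (1) gives $I(X_i;X_j\mid U)\le\gamma$. Further, $H(U\mid X_i)\le H(Y_{\ni i})-H(X_i)\le\gamma$, and likewise for $j$. ∎

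For covers, we will use an incident point and line in a finite plane. This is a standard example of mutual information that cannot be extracted [2].

**Lemma 3.2.** *Let $b,c,d$ be independent and uniform in the field with $q$ elements, and put $P=(b,c)$ and $Q=(b+cd,d)$. Then $\tau(P,Q)\ge\log q-3$.*

*Proof.* Both $P$ and $Q$ are uniform on $q^2$ values, and we take norms with respect to these probability measures. Let $Tg=\mathbb E[g(Q)\mid P]$, and let $E$ be the operator taking a function to its mean. The kernel of $T-E$ has values $q-1$ and $-1$, so $\|T-E\|_{1\to\infty}\le q$.

Two distinct values of $P$ are both compatible with exactly one value of $Q$ if their second coordinates differ, and with none otherwise. Therefore $(T-E)(T-E)^*=q^{-1}(\mathrm{id}-E_c)$, where $E_c$ is conditional expectation given $c$. This gives $\|T-E\|_{2\to2}\le q^{-1/2}$. By Riesz–Thorin interpolation, $\|T-E\|_{3/2\to3}\le1$, and so $\|T\|_{3/2\to3}\le2$.

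Let $\mu$ be any distribution on the $q^3$ compatible pairs. Applying the last bound to $\mu_P^{2/3}$ and $\mu_Q^{2/3}$ gives

$$\sum_{(x,y)\text{ compatible}}\mu_P(x)^{2/3}\mu_Q(y)^{2/3}\le2q^{1/3}.$$

By Jensen's inequality, $-\Phi(\mu)/3$ is at most the logarithm of this sum. Thus $\Phi(\mu)\ge-\log q-3$. Since $H(P\mid Q)=H(Q\mid P)=\log q$, the result follows from (2.9). ∎

**Proposition 3.3.** *If the support of $w$ has a cover of weight $t$, then there is a model $\mathcal M$ with $h_{\mathcal M}=h_w$ such that $\Delta(\mathcal M)>0$ and $\Delta(\mathcal M)\ge(t-4)/3$.*

*Proof.* Let $B,C,D$ be the cover. These sets are necessarily distinct. Suppose first that $t>4$. Take $b,c,d$ as in Lemma 3.2 with $q=2^{\lfloor t\rfloor}$, and put $b'=b+cd$. Form a model by giving

- $c$ to each index in $C$, and $d$ to each index in $D$;
- $b$ to each index in $B\cap C$, and $b'$ to each index in $B\setminus C$.

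The triple $(b',c,d)$ has the same law as $(b,c,d)$. Moreover, a set of indices that receives both $b$ and $b'$ also receives $c$ and $d$, because $B\setminus C\subseteq D$. For such a set, $b'$ adds no entropy. So the entropy function is that of the weights $H(b),H(c),H(d)$ on $B,C,D$. Each is at most $t$, and we pad to obtain $h_w$.

Choose $i\in B\setminus D$ and $j\in B\setminus C$. Before padding, they receive $(b,c)$ and $(b',d)$. By Lemmas 3.1 and 3.2 and the additivity of tension, $3\Delta(\mathcal M)\ge\lfloor t\rfloor-3\ge t-4>0$.

If $t\le4$, use the field with two elements and change the distributions. Let each of $c,d$ equal $1$ with probability $\delta$. Let $b$ be a uniform bit with probability $\delta$, and otherwise a symbol $*$, with the rule $*+x=*$. The entropy calculation still holds, and for small $\delta>0$ we can pad.

In the bipartite graph of possible values of $((b,c),(b',d))$, the part with $b\ne*$ is a cycle of length eight. If the tension were zero, Proposition 2.8 would give a common function of the two variables making them conditionally independent. Every component of the graph would then be complete bipartite. So the tension is positive, and hence so is $\Delta(\mathcal M)$. ∎

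A hollow clique allows a different deception. We reveal only differences between the would-be concepts, and make up the lost entropy with a variable shared by the whole clique. For a triangle, this is the idea behind the triadic distribution of [8].

**Proposition 3.4.** *If the support of $w$ has a hollow clique of weight $t$ on $S$, then there is a model $\mathcal M$ with $h_{\mathcal M}=h_w$ and $\Delta(\mathcal M)\ge2^{-|S|}t$.*

*Proof.* Let $\mathcal G$ be the clique. Choose an integer $q$ so large that $\delta=t/\log q$ is less than one and a bit $e$ with $\Pr(e=1)=\delta$ has entropy at most $t$. Take a variable $z$ with finitely many values and entropy $t-H(e)$, and uniform variables $y_B\in\mathbb Z/q\mathbb Z$ for $B\in\mathcal G$, with all these variables independent. Give each $i\in S$ the tuple

$$\Big(e,\ z,\ \big(e\,(y_B-y_C):B,C\in\mathcal G,\ i\in B\cap C\big)\Big),\tag{3.1}$$

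and give nothing to the other indices.

Suppose that $A$ meets $S$, and let $N\ge1$ be the number of members of $\mathcal G$ that it meets. If $B\ni i$ and $C\ni j$ are two of these, with $i,j\in A$, then some $D\in\mathcal G$ contains both $i$ and $j$. When $e=1$, the observations in $A$ therefore determine $y_B-y_C=(y_B-y_D)+(y_D-y_C)$. So their entropy is $t+\delta(N-1)\log q=tN$. This is the entropy function of the weight $t$ on each member of $\mathcal G$, and we pad to obtain $h_w$.

Let $Z$ consist of $e$, $z$, and the padding variables of all sets containing $S$. No such set belongs to $\mathcal G$, so

$$H(Z)=t+\sum_{B\supseteq S}w_B.\tag{3.2}$$

Now consider any latent variable model, with excess $\gamma$ and with $v$ as in Lemma 3.1. The variable $Z$ is a function of $Y_{\ni i}$ for every $i\in S$. We intersect these families one at a time, as in the correspondence argument of [5]. For nonempty $A\subseteq S$ and $i\in S$, inequality (2.6) and Lemma 3.1 give

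$$H(Z\mid Y_{\supseteq A\cup\{i\}})\le H(Z\mid Y_{\supseteq A})+\gamma.$$

Hence $H(Z\mid Y_{\supseteq S})\le(|S|-1)\gamma$. On the other hand, $h_v=\chi_{\mathcal L}$, so $0\le h_v-h_w\le\gamma$. By (2.3),

$$H(Y_{\supseteq S})\le\sum_{B\supseteq S}v_B\le\sum_{B\supseteq S}w_B+2^{|S|-1}\gamma.$$

Comparing with (3.2), we get $t\le(2^{|S|-1}+|S|-1)\gamma\le2^{|S|}\gamma$. ∎

## 4. Forced condensation

We now show that there is no third kind of obstruction. Here is the idea. If the concepts existed, then hiding the observations in a set $C$ would forget exactly the concepts indexed by subsets of $C$. We will build a concept by forgetting all those that are not at or above it. The absence of covers will let us combine different ways of forgetting, and the absence of hollow cliques will ensure that their combination does not forget too much.

Write $X=X_I$. Through the proof of Theorem 4.4, all random variables are functions of $X$.

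**Definition 4.1.** A variable $W$ is an *$\eta$-meet* of $P$ and $Q$ if each of $H(W\mid P)$, $H(W\mid Q)$ and $I(P;Q\mid W)$ is at most $\eta$.

Most pairs have no good meet. But if the pairs in a family have good meets, then we can keep taking more.

**Lemma 4.2.** *Suppose that every two of $P,Q,R$ have an $\eta$-meet, and let $W$ be an $\eta$-meet of $Q$ and $R$. Then $P$ and $W$ have a $K_1\eta$-meet, where $K_1=9K_0+2$.*

*Proof.* Let $M$ be an $\eta$-meet of $P,Q$, and $N$ an $\eta$-meet of $P,R$. By (2.5),

$$\begin{aligned}I(M;W\mid N)&\le I(P;R\mid N)+2\eta,\\ I(N;M\mid W)&\le I(R;Q\mid W)+2\eta,\\ I(N;W\mid M)&\le I(P;Q\mid M)+2\eta.\end{aligned}$$

So $\tau(M,W)\le9\eta$, and Proposition 2.8 gives $Z$ with

$$H(Z\mid M)+H(Z\mid W)+I(M;W\mid Z)\le9K_0\eta.$$

Then $H(Z\mid P)\le H(Z\mid M)+\eta$. Also $I(P;W\mid M)\le2\eta$ by (2.5), so

$$\begin{aligned}I(P;W\mid Z)&\le I(M;W\mid Z)+I(P;W\mid M,Z)\\&\le I(M;W\mid Z)+H(Z\mid M)+2\eta\le K_1\eta.\end{aligned}$$

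Thus $Z$ is the required meet. ∎

**Lemma 4.3.** *Let $\mathcal F\subseteq\mathcal P^+I$, and suppose that every two of the variables $(V_C)_{C\in\mathcal F}$ have an $\eta$-meet. Put $\zeta=(36K_1^2)^n\eta$. There are variables $(U_{\mathcal G})_{\mathcal G\subseteq\mathcal F}$, with $U_\emptyset=X$ and $U_{\{C\}}=V_C$, such that*

1. *$H(Z\mid U_{\mathcal G})\le\zeta$ whenever $Z$ is a function of $V_C$ for each $C\in\mathcal G$;*
2. *$U_{\mathcal G\cup\mathcal H}$ is a $\zeta$-meet of $U_{\mathcal G}$ and $U_{\mathcal H}$, for all $\mathcal G,\mathcal H\subseteq\mathcal F$.*

*Proof.* We proceed in rounds. After round $d$, the variables $U_{\mathcal G}$ with $1\le|\mathcal G|\le2^d$ will be defined, and every two will have a $K_1^{2d}\eta$-meet. For $d=0$, this is the hypothesis.

In round $d+1$, partition each new family into two nonempty families of size at most $2^d$, and choose a $K_1^{2d}\eta$-meet of their variables. Each old variable is also a meet of two old ones, namely itself twice. Now let $W,W'$ be any two of the resulting variables, with $W'$ a meet of the old variables $Q',R'$. Lemma 4.2 gives $W$ a $K_1^{2d+1}\eta$-meet with each of $Q'$ and $R'$. Applying it again, to $W,Q',R'$, gives a $K_1^{2d+2}\eta$-meet of $W$ and $W'$.

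Since $m=|\mathcal F|\le2^n$, we finish within $n$ rounds. Put $\beta=K_1^{2n}\eta$. Following the successive partitions of $\mathcal G$, using (2.4) and (2.6) respectively, we obtain

$$H(U_{\mathcal G}\mid V_C)\le n\beta\quad(C\in\mathcal G),\qquad H(Z\mid U_{\mathcal G})\le\sum_{C\in\mathcal G}H(Z\mid V_C)+m\beta\tag{4.1}$$

for every $Z$. This proves (1).

Claim (2) is immediate if either family is empty. Otherwise, let $W$ be a $\beta$-meet of $U_{\mathcal G},U_{\mathcal H}$, and write $U=U_{\mathcal G\cup\mathcal H}$. By (4.1), both $H(U\mid U_{\mathcal G})$ and $H(U\mid U_{\mathcal H})$ are at most $m(n+1)\beta$. So (2.6) gives $H(U\mid W)\le(2m(n+1)+1)\beta$. Conversely, $H(W\mid V_C)\le(n+1)\beta$ for $C\in\mathcal G\cup\mathcal H$, so $H(W\mid U)\le m(n+2)\beta$. By (2.7), we conclude that $I(U_{\mathcal G};U_{\mathcal H}\mid U)\le9mn\beta\le\zeta$. ∎

**Theorem 4.4.** *There is an absolute constant $K$ with the following property. If $w$ has unobstructed support and $\|h_{\mathcal M}-h_w\|\le\varepsilon$, where $\varepsilon\ge0$, then $\mathcal M$ has a latent variable model of excess at most $K^n\varepsilon$ whose latent variables are functions of $X$.*

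*Proof.* Let $\mathcal F$ be the support. For $S\subseteq I$, put $V_S=X_{I\setminus S}$ and $\mathcal F_S=\{B\in\mathcal F:B\subseteq S\}$. Then

$$|H(X\mid V_S)-w(\mathcal F_S)|\le2\varepsilon.\tag{4.2}$$

First we use the absence of covers. For $C,D\in\mathcal F$, the variable $V_{C\cup D}$ is a function of each of $V_C$ and $V_D$. Expanding into four joint entropies gives

$$I(V_C;V_D\mid V_{C\cup D})\le4\varepsilon+\sum_{\substack{B\subseteq C\cup D\\ B\not\subseteq C,\ B\not\subseteq D}}w_B=4\varepsilon.$$

So Lemma 4.3 applies with $\eta=4\varepsilon$. It supplies $\zeta\ge2\varepsilon$ and variables $U_{\mathcal G}$ with

$$H(V_S\mid U_{\mathcal G})\le\zeta\quad(\mathcal G\subseteq\mathcal F_S),\qquad H(U_{\mathcal H}\mid U_{\mathcal G})\le\zeta\quad(\mathcal G\subseteq\mathcal H).\tag{4.3}$$

Let $r(\mathcal G)=H(X\mid U_{\mathcal G})$ be the amount forgotten. For a $\zeta$-meet $W$ of $P,Q$, the quantity

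$$I(P;Q)-H(W)=I(P;Q\mid W)-H(W\mid P)-H(W\mid Q)+H(W\mid P,Q)$$

has absolute value at most $2\zeta$. For our variables, this reads

$$\big|r(\mathcal G)+r(\mathcal H)-r(\mathcal G\cup\mathcal H)-H(X\mid U_{\mathcal G},U_{\mathcal H})\big|\le2\zeta.\tag{4.4}$$

Next we use the absence of hollow cliques. Call $\mathcal D\subseteq\mathcal F$ a *down-set* if $B\in\mathcal D$ implies $\mathcal F_B\subseteq\mathcal D$. We claim that every down-set satisfies

$$|r(\mathcal D)-w(\mathcal D)|\le\theta,\qquad\text{where }\theta=2\cdot6^n\zeta.\tag{4.5}$$

Let $\delta_s$ be the largest value of the left side among down-sets contained in some $\mathcal F_S$ with $|S|\le s$. Since $\delta_0=0$, it suffices to prove $\delta_s\le6\delta_{s-1}+8\zeta$.

Take a nonempty down-set $\mathcal D\subseteq\mathcal F_S$ with $|S|=s$, and abbreviate $\delta=\delta_{s-1}$. If $S\in\mathcal D$, then $\mathcal D=\mathcal F_S$. By (4.3), each of $U_{\mathcal D}$ and $V_S=U_{\{S\}}$ has entropy at most $\zeta$ given the other. So the error is at most $2\zeta$, by (4.2).

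Otherwise, $\mathcal D$ consists of proper subsets of $S$, and $s\ge2$. As $\mathcal D$ is not a hollow clique, there are distinct $i,j\in S$ lying in no common member. Put

$$\mathcal D_i=\mathcal D\cap\mathcal F_{S\setminus\{i\}},\quad \mathcal D_j=\mathcal D\cap\mathcal F_{S\setminus\{j\}},\quad T=S\setminus\{i,j\},\quad J=(U_{\mathcal D_i},U_{\mathcal D_j}).$$

Then $\mathcal D=\mathcal D_i\cup\mathcal D_j$, and the family $\mathcal D_0=\mathcal D_i\cap\mathcal D_j$ also equals $\mathcal D_i\cap\mathcal F_T$. The error bound $\delta$ applies to each of $\mathcal D_i$, $\mathcal D_j$, $\mathcal D_0$, $\mathcal F_T$ and $\mathcal D_i\cup\mathcal F_T$.

We estimate $H(X\mid J)$ from both sides. Since $H(J\mid U_{\mathcal D_0})\le2\zeta$,

$$H(X\mid J)\ge w(\mathcal D_0)-\delta-2\zeta.\tag{4.6}$$

For the other side, $V_T$ is a function of $(V_{S\setminus\{i\}},V_{S\setminus\{j\}})$, so (4.3) gives $H(V_T\mid J)\le2\zeta$. Also,

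$$H(U_{\mathcal F_T}\mid V_T)=H(V_T\mid U_{\mathcal F_T})+H(X\mid V_T)-r(\mathcal F_T)\le\delta+2\zeta.$$

Combining these, and then applying (4.4) to $\mathcal D_i$ and $\mathcal F_T$, we get

$$H(X\mid J)\le H(X\mid U_{\mathcal D_i},U_{\mathcal F_T})+\delta+4\zeta\le w(\mathcal D_0)+4\delta+6\zeta.\tag{4.7}$$

Now apply (4.4) to $\mathcal D_i$ and $\mathcal D_j$. With (4.6) and (4.7), it gives $|r(\mathcal D)-w(\mathcal D)|\le6\delta+8\zeta$. This proves (4.5).

It follows that we can also recombine what we have taken apart. For down-sets $\mathcal D,\mathcal E$, inequalities (4.3)–(4.5) give

$$\begin{aligned}H(U_{\mathcal D\cap\mathcal E}\mid U_{\mathcal D},U_{\mathcal E})&=H(U_{\mathcal D},U_{\mathcal E}\mid U_{\mathcal D\cap\mathcal E})+H(X\mid U_{\mathcal D},U_{\mathcal E})-r(\mathcal D\cap\mathcal E)\\&\le4\zeta+4\theta\le5\theta.\end{aligned}$$

By iteration, any $k\le2^n$ down-sets satisfy

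$$H(U_{\mathcal D_1\cap\dots\cap\mathcal D_k}\mid U_{\mathcal D_1},\dots,U_{\mathcal D_k})\le5\cdot2^n\theta.\tag{4.8}$$

This includes $k=0$, with the empty intersection read as $\mathcal F$, because $H(U_{\mathcal F})=H(X)-r(\mathcal F)\le\varepsilon+\theta$.

We can now name the concepts. For $B\in\mathcal F$, let $\mathcal E_B$ be the down-set $\{C\in\mathcal F:C\not\supseteq B\}$, and put $W_B=U_{\mathcal E_B}$. For $B\notin\mathcal F$, let $W_B$ be constant. Taking intersections over members of $\mathcal F$, we have

$$\bigcap_{C\supsetneq B}\mathcal E_C=\mathcal E_B\cup\{B\}\quad(B\in\mathcal F),\qquad \bigcap_{C\ni i}\mathcal E_C=\mathcal F_{I\setminus\{i\}}.$$

By (4.3) and (4.5), $H(W_B\mid U_{\mathcal E_B\cup\{B\}})\le w_B+3\theta$. Since $X_i=V_{I\setminus\{i\}}$, we also have $H(X_i\mid U_{\mathcal F_{I\setminus\{i\}}})\le\zeta$. Thus (4.8) yields

$$H(W_B\mid W_{\supsetneq B})\le w_B+7\cdot2^n\theta,\qquad H(X_i\mid W_{\ni i})\le7\cdot2^n\theta.\tag{4.9}$$

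Finally, set $Y_{\{i\}}=(W_{\{i\}},X_i)$, and $Y_B=W_B$ for $|B|\ge2$. This is a latent variable model. Singleton latents are never conditioned on in (2.1), so passing from $W$ to $Y$ only adds $H(X_i\mid W_{\ni i})$ to the term for $\{i\}$. Hence $\chi_{\mathcal L}(A)\le h_w(A)+14\cdot4^n\theta$ for every $A$. The excess is at most $15\cdot4^n\theta$, which is at most $K^n\varepsilon$ for an absolute constant $K$. ∎

Together with the constructions of Section 3, this gives a counterpart to Theorem 3.8 of [4] in which only entropies are given.

**Theorem 4.5.** *Let $w$ be a weight system on the finite set $I$, with support $\mathcal F$. For models with finitely many values, the following are equivalent.*

- (A1) *Every model with entropy function $h_w$ has a perfect condensation.*
- (A2) *Every model $\mathcal M$ satisfies $\Delta(\mathcal M)\le K^n\|h_{\mathcal M}-h_w\|$.*
- (A3) *$\mathcal F$ has no cover and no hollow clique.*

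*The following are equivalent as well.*

- (B1) *Every model with entropy function $h_w$ has a simply-perfect condensation.*
- (B2) *$\mathcal F$ is an antichain with no cover and no hollow clique.*

*Proof.* Theorem 4.4 shows that (A3) implies (A1) and (A2). If (A3) fails, Propositions 3.3 and 3.4 refute both.

Assume (B2), and run the proof of Theorem 4.4 with $\varepsilon=0$. By (4.9), the variables $W_B$ already form a perfect condensation. They are constant outside the antichain $\mathcal F$, so their two scores agree. This gives (B1).

Conversely, (B1) implies (A1), so $\mathcal F$ is unobstructed. Suppose that it contains sets $B\subsetneq C$. In Example 2.4, change $Y_B$ so that it depends on $Y_C$, with $H(Y_B\mid Y_C=y)$ nonconstant in $y$ and of average $w_B$. Keep the pair $(Y_B,Y_C)$ independent of the other latents. The resulting model has entropy function $h_w$, and $Y$ condenses it perfectly.

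Suppose that $Z$ condenses it simply-perfectly. By [4, Theorem 3.11], on a common extension each $Y_A$ is a function of $Z_{\supseteq A}$, and vice versa. So $Y_{\supseteq B}$ and $Z_{\supseteq B}$ determine one another, as do $Y_{\supsetneq B}$ and $Z_{\supsetneq B}$. By [4, Theorem 3.8], the variables $Z_A$ are independent. Hence the entropy of $Z_{\supseteq B}$ given a value of $Z_{\supsetneq B}$ does not depend on that value. This contradicts our choice of $Y_B$. ∎

The obstructions also control how bad the worst model with given entropies can be.

**Corollary 4.6.** *Let $t$ be the greatest weight of an obstruction in the support of $w$, or zero if there is none. Then*

$$2^{-n}(t-4)\le\sup\{\Delta(\mathcal M):h_{\mathcal M}=h_w\}\le(2K)^n\,t.\tag{4.10}$$

*Proof.* The lower bound follows from Propositions 3.3 and 3.4, since an obstruction requires $n\ge2$. For the upper bound, replace every weight that is at most $t$ by zero. This removes all obstructions and changes $h_w$ by at most $2^nt$, so Theorem 4.4 applies. ∎

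## 5. The cost of approximation

We were generous with constants in Theorem 4.4, and one might hope that a better argument would make the loss polynomial in $n$. This is impossible. The reason is that a heavily obstructed weight system can be imitated very accurately by a random sample of its sets, and the sample can be unobstructed. Such sampling is familiar from the sketching of coverage functions [1].

**Theorem 5.1.** *For every sufficiently large $n$, there are a weight system $w$ with unobstructed support, a model $\mathcal M$, and $\varepsilon>0$, such that*

$$\|h_{\mathcal M}-h_w\|\le\varepsilon\qquad\text{and}\qquad\Delta(\mathcal M)\ge\frac{H(X_I)}{144}\ge1.02^{\,n}\,\varepsilon.\tag{5.1}$$

*Proof.* We treat $n=2k$. For odd $n$, add a constant observation. Let $I=\{1,\dots,k\}\times\{0,1\}$, and for $x\in\{0,1\}^k$ put $B_x=\{(a,x_a):1\le a\le k\}$.

Let $x'$ and $x''$ be obtained from $x$ by flipping the second and the first coordinate, respectively. Then $B_x,B_{x'},B_{x''}$ is a cover. For each $x$, take an independent copy of the unpadded construction in Proposition 3.3 for this cover, with $q=16$. Let $\mathcal M$ be the combination of these $2^k$ models. Each set $B_x$ receives weight $4$ three times. So, with $L=12\cdot2^k$ and $x$ uniform,

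$$h_{\mathcal M}(A)=L\Pr(B_x\cap A\ne\emptyset),\qquad H(X_I)=L.$$

Whenever $x_1=x_2=0$, the indices $(1,0)$ and $(2,0)$ receive the pair in Lemma 3.2, whose tension is at least $1$. By additivity and Lemma 3.1,

$$\Delta(\mathcal M)\ge2^{k-2}/3=L/144.$$

Now let $m=\lfloor\frac12(4/3)^{k/3}\rfloor$. Draw $m$ independent uniform points $x$, and for each add $L/m$ to the weight of $B_x$. Call the resulting weight system $w$.

Its support has no hollow clique. Indeed, a hollow clique on $S$ has at least two distinct members, so $S$ would contain both $(a,0)$ and $(a,1)$ for some $a$. No $B_x$ contains both.

For independent uniform $x,y,z$, we have $\Pr(B_x\subseteq B_y\cup B_z)=(3/4)^k$. So the support has a cover with probability at most $m^3(3/4)^k\le1/8$. Put $\varepsilon=L\sqrt{k/m}$. By Hoeffding's inequality and a union bound over $A$, the probability that $\|h_{\mathcal M}-h_w\|>\varepsilon$ is at most $2\cdot4^ke^{-2k}$, which tends to zero.

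Thus some sample has neither defect. Finally, $L/(144\varepsilon)=(4/3)^{n/12-o(n)}$, and $(4/3)^{1/12}>1.02$. ∎

So the best factor that can replace $K^n$ in Theorem 4.4 is $2^{\Theta(n)}$.

## 6. Extracting one common variable

It remains to prove Proposition 2.8. We show that an optimal $U$ in (2.8) is usually determined by $(P,Q)$, and then remove its remaining randomness by an exponential race, as in Li and El Gamal [9]. The statement is homogeneous, so we use natural logarithms here. Write $Z=(P,Q)$ and $\tau=\tau(P,Q)$.

We may assume that the support of $Z$, viewed as a bipartite graph, is connected. To see this, let $G$ be the component containing $Z$. It is a function of each of $P$ and $Q$, so conditioning on it increases none of the terms in (2.8). Hence $\tau$ is at least the average tension of the components, and we can combine their solutions as $W=(G,W_G)$.

By (2.9), finding $\tau$ amounts to evaluating the convex envelope of $\Phi$ at the law of $Z$, on the simplex of distributions on its support. By compactness and Carathéodory's theorem, the infimum is attained by some $U$ with finitely many values, each of positive probability. Merging values if necessary, we take the posteriors $\mu_u$ to be distinct.

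**Lemma 6.1.** *Every posterior has the same support as $Z$. If $\mu\ne\nu$ are posteriors and $I_\mu(P;Q)\le2^{-23}$, then $\|\mu-\nu\|_1\ge2^{-9}$.*

*Proof.* The law of $Z$ is in the relative interior of the simplex, so there is an affine function $\ell\le\Phi$ with equality at every posterior. Write $\ell(\rho)=3\sum\rho\log\omega$, where $\omega$ is positive on the support and zero elsewhere. Then

$$(\Phi-\ell)(\rho)=3\sum\rho\log\frac{\rho}{\omega\,\rho_P^{2/3}\rho_Q^{2/3}}\ge0.\tag{6.1}$$

For distributions $\alpha,\beta$ on the two alphabets, we claim that

$$N=\sum_{a,b}\omega(a,b)\,\alpha(a)^{2/3}\beta(b)^{2/3}\le1.\tag{6.2}$$

Indeed, if $N>0$, substitute $\rho=\omega\alpha^{2/3}\beta^{2/3}/N$ into (6.1). The result is $-3\log N-2D(\rho_P\|\alpha)-2D(\rho_Q\|\beta)\ge0$. By (6.2) and Gibbs' inequality, equality in (6.1) forces every posterior to satisfy

$$\mu=\omega\,\mu_P^{2/3}\mu_Q^{2/3}.\tag{6.3}$$

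Let $F(a)=\sum_b\omega(a,b)\mu_Q(b)^{2/3}$. Duality in (6.2) gives $\sum_aF(a)^3\le1$, while (6.3) gives $F(a)^3=\mu_P(a)$ wherever $\mu_P(a)>0$. So $F$ vanishes elsewhere. Thus every neighbor of the support of $\mu_Q$ lies in the support of $\mu_P$, and symmetrically. By connectedness and (6.3), $\mu$ has full support.

Now take expectations and norms of functions under $\mu$, and let $Tg=\mathbb E[g(Q)\mid P]$. By (6.2) and (6.3), $\|Tg\|_3\le\|g\|_{3/2}$. We claim that also

$$\|Tg-\mathbb Eg\|_3\le\tfrac14\|g\|_3.\tag{6.4}$$

Normalize $\|g\|_3=1$, and split $g$ according to whether $|g|>16$. The large part has $3/2$-norm at most $1/16$, so it contributes at most $1/8$. By Pinsker's inequality, the small part contributes at most

$$16\big(\mathbb E\|\mu(\cdot\mid P)-\mu_Q\|_1^3\big)^{1/3}\le16\big(4I_\mu(P;Q)\big)^{1/3}\le1/8.$$

Define $x,y$ by $\nu_P=(1+x)^3\mu_P$ and $\nu_Q=(1+y)^3\mu_Q$. Equation (6.3) gives $\nu=(1+x)^2(1+y)^2\mu$, and taking the $P$-marginal gives $x=2Ty+T(y^2)$. Let $s=\max(\|x\|_3,\|y\|_3)$, which is positive since $\nu\ne\mu$.

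If $s\le1$, then $\mathbb E(1+y)^3=1$ implies $|\mathbb Ey|\le\frac43s^2$. With (6.4) and $\|T(y^2)\|_3\le s^2$, this gives $\|x\|_3\le s/2+4s^2$. The same holds for $y$, so in every case $s\ge1/8$. Since $|(1+x)^3-1|\ge|x|^3$ for $x\ge-1$, we obtain $\|\nu-\mu\|_1\ge s^3\ge2^{-9}$. ∎

*Proof of Proposition 2.8.* Let $U'$ be a conditionally independent copy of $U$ given $Z$, and put $J=I(Z;U'\mid U)$. By the chain rule,

$$J\le I(U';P\mid Q,U)+I(U';Q\mid P,U)+I(P;Q\mid U)\le\tau.$$

The last step uses $H(U'\mid Z,U)=H(U'\mid Z)$ to drop the conditioning on $U$ from the first two terms.

Let $\mu_{uv}$ be the law of $Z$ given $(U,U')=(u,v)$. Its relative entropies to $\mu_u$ and to $\mu_v$ both have average $J$. So Pinsker's inequality gives $\mathbb E\|\mu_U-\mu_{U'}\|_1^2\le8J$. By Lemma 6.1 and Markov's inequality,

$$\pi:=\Pr(U\ne U')\le2^{23}I(P;Q\mid U)+2^{21}J\le2^{24}\tau.\tag{6.5}$$

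Put $p_u(z)=\Pr(U=u\mid Z=z)>0$. Take independent exponential variables $R=(R_u)$ of mean one, independent of $(Z,U')$, and realize $U$ as the index minimizing $R_u/p_u(Z)$. Given $Z$, $U'$ and $U=u$, memorylessness gives

$$R_u=p_u(Z)\,\xi,\qquad R_v=p_v(Z)\,\xi+\xi_v\quad(v\ne u),$$

where $\xi$ and the $\xi_v$ are independent exponentials of mean one. We will show that $I(Z;R\mid U)=O(\tau)$, starting from

$$I(Z;R\mid U)\le J+I(Z;R_U\mid U,U')+I\big(Z;(R_v)_{v\ne U}\mid U,R_U\big).\tag{6.6}$$

Recall that a nonnegative variable of mean $\lambda$ has differential entropy at most $1+\log\lambda$, with equality for an exponential. Given $U=u$, the last term in (6.6) is therefore at most

$$\sum_{v\ne u}\log\big(1+\mathbb E[p_v(Z)\mid U=u]\big)\le\Pr(U'\ne u\mid U=u).$$

Its average is at most $\pi$.

For the middle term, condition on $(U,U')=(u,v)$. Put $c=\Pr(U=u\mid U'=v)$ and $f=p_u/c$. Then $\mu_{uv}=f\mu_v$, so $D_{uv}=\mathbb E\log f(Z)$ is nonnegative and has average $J$.

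If $u=v$, then $R_u$ has differential entropy at most $1$, and its differential entropy given $Z$ is $1+\log c+D_{uu}$. So its information about $Z$ is at most $\log(1/c)$. This case has probability $c\Pr(U'=u)$, and $c\log(1/c)\le1-c$. The cases with $u=v$ therefore contribute at most $\pi$ in total.

If $u\ne v$, consider $L=\log(R_u/c)=\log f(Z)+\log\xi$. Comparison with the density $e^{-|x|}/2$ bounds its differential entropy by $\log2+\mathbb E|L|$. Given $Z$, its differential entropy is that of $\log\xi$, a finite constant. Also $\mathbb E|\log f(Z)|\le D_{uv}+2/e$, because $f\log(1/f)\le1/e$. So the information is at most $D_{uv}$ plus an absolute constant, and these cases contribute at most $J+O(\pi)$.

By (6.5) and (6.6), we now have $I(Z;R\mid U)\le2J+O(\pi)=O(\tau)$, with an absolute implied constant. Since $U$ is a function of $(Z,R)$, the chain rule gives

$$\begin{aligned}H(U\mid P,R)&\le I(U;Q\mid P)+I(Z;R\mid U),\\ H(U\mid Q,R)&\le I(U;P\mid Q)+I(Z;R\mid U),\\ I(P;Q\mid U,R)&\le I(P;Q\mid U)+I(Z;R\mid U).\end{aligned}$$

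The left sides sum to $O(\tau)$. As $R$ is independent of $Z$, some fixed value of $R$ makes $U$ a function $W$ of $Z$ satisfying (2.10). ∎
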